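# Minimax Bias of Doubly Robust Estimators under Bounded Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias-reduced doubly robust estimator is defined by a stationary point of the asymptotic bias, which need not be where the bias is smallest. We ask whether it minimizes anything globally. Consider the mean of an outcome that is missing at random with overall probability $\rho$. Suppose that the log odds of missingness and the conditional mean outcome lie within $\delta$ and $\varepsilon$, in supremum norm, of linear models with an intercept and common covariates. We show that the asymptotic bias of the bias-reduced estimator is at most $2\rho\varepsilon\tanh(\delta/2)$, whatever the dimension or degree of overlap. With nonatomic covariates, no estimator has a smaller uniform guarantee, even if it knows $\delta$ and $\varepsilon$. With two or more covariates, no other member of a broad class of smooth doubly robust estimating equations attains the bound, and maximum likelihood has infinite maximal bias. Finally, for bounded outcomes and bounded log odds, we construct a data-adaptive estimator that attains the same constant relative to the best members of two arbitrary finite libraries, up to a root-$n$ term that grows logarithmically with their sizes.

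**Keywords:** bias-reduced estimation, calibration, double robustness, minimax bias, missing data, model misspecification, oracle inequality

## 1 Introduction

A doubly robust estimator is consistent if either of two working models is correct. When both are wrong, its bias depends on how they are fitted, and it can be large [1]. Vermeulen and Vansteelandt [2] proposed choosing the nuisance parameters so that the gradient of the asymptotic bias vanishes. They later combined this principle with data-adaptive outcome regression, fitting the missingness model by maximum likelihood and making the bias stationary in the direction of its parameters only [3].

That second article plots the bias as a function of the nuisance parameters, and the plots raise a question. The bias-reduced point does not have the smallest bias. There are regions of nearly zero bias, which the authors argue no estimating equation can locate. In one example the one-directional estimator is even less biased than the fully bias-reduced one. In what sense, then, is the bias reduced?

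We show that, for a logistic missingness model and a linear outcome model, the bias-reduced estimator exactly minimizes the *maximal* bias over supremum-norm neighbourhoods of the two models. It does so for all radii at once, as the median does in Huber's contamination model [4]. The property characterizes the estimator among smooth doubly robust estimating equations when there are at least two covariates. It is lost when the missingness model is fitted by maximum likelihood. We then recover it for bounded data-adaptive and nonlinear working models.

Section 2 defines the neighbourhoods. Section 3 gives the minimax bias and the characterization, and Section 4 the data-adaptive procedure. Section 5 discusses limitations. Formal statements, each followed by its proof, are in Appendices A–D.

### 1.1 Relation to earlier work

For a linear outcome model, the bias-reduced estimator is a calibration estimator, also obtained as inverse probability tilting or entropy balancing [5–7]. The closest analysis under misspecification is that of Tan [8]. He showed that the calibration loss controls the mean squared relative error of the propensity score, up to a factor depending on the largest ratio of true to fitted scores, and that the likelihood offers no such control. Fan et al. [9] study balancing under local misspecification. These papers do not determine a minimax bias.

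Structure-agnostic theory shows that a product of nuisance errors is unavoidable [10, 11]. Gu et al. [12] and Gu [13] separate approximation error from stochastic error, and [13] attains the product of the $L_2$ approximation errors with tuning that uses their sizes. These results identify rates up to constants. We use the stronger supremum norm and obtain the exact value at every fixed radius, with no knowledge of the radii. Libraries of working models also underlie multiply robust estimation [14] and selective machine learning [15]. Our contribution there is an oracle inequality with the optimal leading constant when every candidate may be wrong.

Several tools are borrowed. Lemma 1 is a pointwise form of the sharp inequality between total variation and symmetrized Kullback–Leibler divergence [16]. The same hyperbolic tangent bounds total variation in terms of Hilbert's projective metric [17], but that bound cannot be applied here, because the *fitted* odds need not be uniformly close to the truth. The lower bound uses rapidly oscillating alternatives, following Robins and Ritov [18]. Section 4 adapts Tan's penalized calibration loss [8], and combines pairwise estimators in the manner of Juditsky and Nemirovski [19].

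## 2 A population mean under bounded misspecification

We observe $n$ independent copies of $\mathbf O=(RY,R,\mathbf X)$ with law $P_0$, where $R$ indicates that $Y$ is observed and $Y\perp\!\!\!\perp R\mid\mathbf X$. The target is $\psi_0=E(Y)$. We write $P_n$ for the empirical distribution and $Ph=\int h\,dP$.

Let $Q_0(\mathbf X)=E(Y\mid\mathbf X)$ and $g_0(\mathbf X)=P_0(R=1\mid\mathbf X)\in(0,1)$. Define
$$w_0=\frac{1-g_0}{g_0},\qquad f_0=\log w_0,\qquad \rho=P_0(R=0).$$
Let $\mu(A)=P_0(R=1,\mathbf X\in A)$ and $\nu(A)=P_0(R=0,\mathbf X\in A)$, so that $d\nu=w_0\,d\mu$. When the law varies, we write $\psi(P)$ and $\rho(P)$.

For a working regression $Q$ and working odds $w$, the doubly robust estimator is $P_n\{Q+R(1+w)(Y-Q)\}$. Its bias is
$$\mathrm{bias}(Q,w)=\int (w-w_0)(Q_0-Q)\,d\mu. \tag{1}$$

Let $\mathcal F$ and $\mathcal Q$ be working models for $f_0$ and $Q_0$. The neighbourhood $\mathcal P(\delta,\varepsilon)$ consists of the laws for which
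$$\|f_0-f\|_\infty\le\delta\quad\text{and}\quad\|Q_0-Q\|_\infty\le\varepsilon\qquad\text{for some }f\in\mathcal F,\ Q\in\mathcal Q. \tag{2}$$
The analyst knows neither these approximations nor the radii, and fitted models generally do not converge to them. Throughout,
$$\tau=\tanh(\delta/2)=\frac{e^\delta-1}{e^\delta+1}.$$

## 3 Minimax bias of the bias-reduced estimator

### 3.1 The upper bound

Take $\log w_\alpha=\alpha^T\mathbf l(\mathbf X)$ and $Q_\gamma=\gamma^T\mathbf l(\mathbf X)$, where $\mathbf l$ includes the constant 1. The bias-reduced estimating equations are
$$P_n[\{Rw_\alpha-(1-R)\}\mathbf l]=\mathbf 0,\qquad P_n\{Rw_\alpha(Y-Q_\gamma)\mathbf l\}=\mathbf 0. \tag{3}$$
By the first equation, the resulting estimator is $\hat\psi_n^{\rm BR}=P_n\{R(1+w_{\hat\alpha})Y\}$. Theorem 1 shows that its population value $\psi^{\rm BR}$ satisfies
$$|\psi^{\rm BR}-\psi_0|\le 2\rho\,\varepsilon\tanh(\delta/2) \tag{4}$$
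at every law in $\mathcal P(\delta,\varepsilon)$ at which it is defined.

For example, suppose that half the outcomes are missing and that some logistic model gives the odds to within a factor of two. The bias is then at most $\varepsilon/3$. Double robustness is the special case $\delta\varepsilon=0$.

### 3.2 No estimator does better

Fix $\delta,\varepsilon>0$ and any nonatomic covariate distribution. Theorem 2 shows that, for every $n$, every estimator $\hat\psi_n$ and every $\kappa<2\varepsilon\tau$,
$$\sup_{P\in\mathcal P(\delta,\varepsilon)}P\{|\hat\psi_n-\psi(P)|>\kappa\rho(P)\}\ge\tfrac12. \tag{5}$$
For $\hat\psi_n^{\rm BR}$ and $\kappa>2\varepsilon\tau$, this probability tends to zero uniformly over bounded, nondegenerate subclasses. When $\mathbf l$ is bounded and nondegenerate, the laws used to prove (5) can be taken in one such subclass. Thus $2\varepsilon\tanh(\delta/2)$ is the exact minimax bias per unit of missingness.

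Theorem 2 also makes precise the claim in [3] about regions of zero bias. Take any finite system of estimating equations, with a root at a law where both models hold. Under the conditions of the theorem, the same value is a root at two laws in $\mathcal P(\delta,\varepsilon)$ whose targets differ by $4\rho\varepsilon\tau$.

**Remark:** If the two working models use different covariates, let $\mathbf l$ span their union. The upper bound holds for the enlarged models, and the lower bound holds for the original ones provided the outcome model has an intercept. Unequal dimensions therefore cost nothing in minimax bias.

**Remark:** Theorem 1 allows $\mathbf X$ to contain unmeasured components that do not enter $\mathbf l$. Bounded misspecification thus has the same minimax bias as bounded misspecification and unmeasured confounding together, when their combined effect satisfies (2).

### 3.3 Other nuisance parameter estimators

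Let $\mathbf l(x)=(1,x^T)^T$ with $x\in\mathbb R^d$, and replace (3) by
$$P_n[\{Rw_\alpha-(1-R)\}\mathbf h(\mathbf X;\alpha,\gamma)]=\mathbf 0,\qquad P_n\{R(Y-Q_\gamma)\mathbf k(\mathbf X;\alpha,\gamma)\}=\mathbf 0. \tag{6}$$
With $g_\alpha=1/(1+w_\alpha)$, maximum likelihood has $\mathbf h=g_\alpha\mathbf l$. The just-identified covariate balancing propensity score [20] has $\mathbf h=\mathbf l/(1-g_\alpha)$. The one-directional estimator of [3, Section 3.2] has $\mathbf h=g_\alpha\mathbf l$ and $\mathbf k=w_\alpha\mathbf l$.

Suppose that $d\ge2$ and that $\mathbf h,\mathbf k$ are smooth and nondegenerate. Theorem 3 shows that if every root of (6) obeys (4), for even one pair $\delta,\varepsilon>0$, then the estimator is $\hat\psi_n^{\rm BR}$.

For any $d\geq1$ and $\mathbf h=\omega\mathbf l$ with a smooth positive weight $\omega$, the maximal bias is at least $\sup\omega/\inf\omega$ times the minimax value. It is therefore infinite in the three cases above, however small $\delta$ and $\varepsilon$ are.

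The laws used in that proof have no common bound on the outcome or on the odds. The next example shows that such bounds do not rescue the weighted logistic fluctuation that performed best in the simulations of [3].

**Example.** Fix $\delta>0$ and $0<\varepsilon<1/2$. Let $X$ equal $N$ and $N+1$ with probability $N^{-2}$ each, and otherwise equal $0$ or $1$ with equal probability. Put $f_0(1)=\delta$ and $f_0=0$ elsewhere. Let $Y$ be binary with
$$Q_0(0)=Q_0(1)=\tfrac12,\qquad Q_0(N)=\tfrac12+\varepsilon,\qquad Q_0(N+1)=\tfrac12-\varepsilon.$$
Apply fluctuation model 3 of [3] with $\mathbf l=(1,X)^T$ and initial fit $1/2$, which is within $\varepsilon$ of $Q_0$. We twice use the fact that maximizers of concave functions converge when the functions converge pointwise to a limit with a unique maximizer.

As $N\to\infty$, the two remote points contribute $O(1/N)$ to the expected log likelihood for $\alpha$. Its maximizer therefore tends to $(0,\delta)$, and the fitted odds $w(N)$ grow exponentially.

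The fluctuation fits $\operatorname{logit}Q=\beta_0+\beta_1(X-N)$ with weights $Rw$. After dividing its criterion by $w(N)\mu\{N\}$, the contributions of $0$ and $1$ vanish in the limit. Hence $\beta_0\to\operatorname{logit}(1/2+\varepsilon)$ and $\beta_1\to-2\operatorname{logit}(1/2+\varepsilon)<0$, so that $Q(0)$ and $Q(1)$ tend to 1.

By the intercept equation, (1) equals $\int(Q-Q_0)\,d\nu$. Thus $\mathrm{bias}/\rho\to1/2$ for arbitrarily small $\delta$ and $\varepsilon$, whereas (4) gives at most $\varepsilon\delta$. $\square$

## 4 Extending minimax bias to data-adaptive working models

### 4.1 Main idea

The proof of (4) uses two balance conditions. The weights must balance the unknown approximation to $Q_0$. They must also balance the difference between their own logarithm and the unknown approximation to $f_0$.

With a large library of missingness models, exact balance in every direction is impossible. We therefore calibrate along the segment joining each *pair* of candidates. The resulting estimate is accurate whenever either member of the pair is good. The matrix of pairwise estimates then has an accurate row and an accurate column, which forces its max–min to be accurate. The good candidate never has to be identified.

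### 4.2 Implementation

Assume that $Y\in[0,1]$ and $|f_0|\le B$ for a known $B$, and put $M=e^B$.

**Step 1: Libraries.** Choose candidate log odds $f_1,\dots,f_J$ with $|f_j|\le B$. Choose candidate outcome predictions $\mathbf q=(q_1,\dots,q_K)^T$ with $|q_k|\le1$ and $q_1=1$. The candidates are fixed, or trained on an independent sample on which we condition. For an error probability $\zeta\in(0,1)$, set
$$r_n=(1+M)\sqrt{\frac{\log\{4(K+J^2)/\zeta\}}{2n}},\qquad \lambda=(1+\sqrt{1+M})\,r_n.$$

**Step 2: Pairwise fluctuation.** Let $W(u)=\exp[\max\{-B,\min(u,B)\}]$, and let $\Phi$ be an antiderivative of $W$. For each pair $(j,j')$, consider
$$u_{t,\theta}=(1-t)f_j+tf_{j'}+\theta^T\mathbf q,\qquad t\in[0,1],\ \theta\in\mathbb R^K,$$
and minimize the convex criterion
$$P_n\{R\Phi(u_{t,\theta})-(1-R)u_{t,\theta}\}+\lambda|\theta|_1. \tag{7}$$
Select a minimizer measurably, without using the outcomes, and put $\hat w_{jj'}=W(u_{\hat t,\hat\theta})$. If there is no minimizer, put $\hat w_{jj'}=1$.

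**Step 3: Estimating the target.** Compute
$$T_{jj'}=P_n\{R(1+\hat w_{jj'})Y\},\qquad \hat\psi_n^{\rm MM}=\max_j\min_{j'}T_{jj'}.$$

### 4.3 Error bounds

Theorem 4 shows that, with probability at least $1-\zeta$, simultaneously for all $j$ and $\gamma\in\mathbb R^K$,
$$|\hat\psi_n^{\rm MM}-\psi_0|\le2\rho\,\|Q_0-\gamma^T\mathbf q\|_\infty\tanh\!\Big(\frac{\|f_0-f_j\|_\infty}{2}\Big)+C(1+|\gamma|_1)r_n, \tag{8}$$
where $C$ depends only on $B$. The comparison includes every convex combination of outcome candidates, and hence every super-learner built from them. By (5), the factor 2 cannot be lowered. The same estimator also satisfies a product bound in empirical $L_2$ norms, up to a constant.

Using nets as libraries extends (8) to working models that are totally bounded in supremum norm (Corollary 1). This covers logistic outcome models with bounded covariates and coefficients. If $\varepsilon$ then measures the error of the outcome model on the logit scale, the leading term becomes
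$$\rho\tanh(\delta/2)\tanh(\varepsilon/2). \tag{9}$$
Under the richness conditions of Corollary 1, no estimator that is consistent when both models are correct can improve on (9).

## 5 Discussion

The stationarity condition of bias-reduced estimation has a global consequence: with logistic and linear working models, it gives the smallest possible worst-case bias over every neighbourhood (2). The essential part of (3) is the equation for the missingness model. For data-adaptive extensions, this argues for calibrating that model instead of fitting it by maximum likelihood.

The results have limits. The exact constants concern supremum-norm errors. They say nothing about which of two estimators is less biased at a particular law. Nor does (5) rule out nonparametric estimators that are consistent at each fixed law, since the unfavourable law depends on $n$.

We do not claim that the original bias-reduced equations attain (9) with a logistic outcome model. For $\hat\psi_n^{\rm MM}$ we prove error bounds but no limit distribution, and we have not studied its numerical performance.

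## Appendix

### A The upper bound

**Lemma 1.** *For $u,v,\delta>0$,*
$$(u-v)\log(u/v)-\delta|u-v|\ \ge\ \sinh(\delta)\,\{|u-v|-\tanh(\delta/2)(u+v)\}.$$

*Proof.* By symmetry and homogeneity, take $v=1$ and $u\ge1$. The convex function $(u-1)\log u$ lies above its tangent at $e^\delta$, so
$$(u-1)\log u\ge\delta(u-1)+(1-e^{-\delta})(u-e^\delta).$$
The last term equals $\sinh(\delta)(u-1)-\{\cosh(\delta)-1\}(u+1)$. Finally, $\cosh(\delta)-1=\sinh(\delta)\tanh(\delta/2)$. $\square$

**Theorem 1 (Bias of the bias-reduced estimator).** *Use the working models of Section 3.1.*

*(a) Let $P_0\in\mathcal P(\delta,\varepsilon)$, with $Y$ and $\mathbf l$ integrable. Suppose that $Rw_{\alpha^*}\mathbf l$ is integrable and $P_0[\{Rw_{\alpha^*}-(1-R)\}\mathbf l]=\mathbf 0$. Then $\psi^{\rm BR}=\int(1+w_{\alpha^*})Q_0\,d\mu$ satisfies (4).*

*(b) Fix $C_0<\infty$. Consider the laws with $|\mathbf l|,|Y|,|f_0|\le C_0$ for which the smallest eigenvalue of $P_0\mathbf l\mathbf l^T$ is at least $1/C_0$. At each of them $\alpha^*$ exists and is unique, and $\hat\psi_n^{\rm BR}-\psi^{\rm BR}\to0$ in probability uniformly over them.*

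*Proof.* (a) We may assume $\delta>0$, since the case $\delta=0$ follows by letting $\delta\downarrow0$. Write $w=w_{\alpha^*}$, and let $f,Q$ be as in (2). The estimating equation says that
$$\int(w-w_0)\,\mathbf l\,d\mu=\mathbf 0. \tag{10}$$
In particular, $\int w\,d\mu=\int w_0\,d\mu=\rho$. As $\log w-f$ is linear in $\mathbf l$, (10) also gives
$$\int(w-w_0)\log\frac w{w_0}\,d\mu=\int(w-w_0)(f-f_0)\,d\mu\le\delta\int|w-w_0|\,d\mu.$$
Integrating Lemma 1 with $u=w$ and $v=w_0$ therefore yields
$$\int|w-w_0|\,d\mu\le2\rho\tau.$$
By (10) again, $\psi^{\rm BR}-\psi_0=\int(w-w_0)(Q_0-Q)\,d\mu$. This proves (4).

(b) The population equation sets to zero the gradient of the convex function
$$L(\alpha)=\int(e^{\alpha^T\mathbf l}-w_0\alpha^T\mathbf l)\,d\mu.$$
With positive constants depending only on $C_0$, we have $e^u-w_0u\ge c|u|-C$ and
$$\int|\alpha^T\mathbf l|\,d\mu\ge\frac{\int(\alpha^T\mathbf l)^2d\mu}{C_0|\alpha|}\ge c|\alpha|.$$
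Since $L(0)\le1$, a minimizer exists in a fixed ball. On a slightly larger ball, the Hessian of $L$ is uniformly positive definite.

On that larger ball, $Re^{\alpha^T\mathbf l}-(1-R)\alpha^T\mathbf l$ and $R(1+w_\alpha)Y$ are uniformly bounded and Lipschitz in $\alpha$. Hoeffding's inequality on a finite net shows that their sample means converge uniformly in $\alpha$ and in the law. Convexity gives uniform consistency of $\hat\alpha$, and hence of $\hat\psi_n^{\rm BR}$. $\square$

### B The lower bound

**Theorem 2 (Minimax bias).** *Let $\mathcal F,\mathcal Q$ be arbitrary, and let $\delta,\varepsilon>0$. Let $\bar P$ have a nonatomic covariate distribution, log odds $f\in\mathcal F$, and an outcome taking two values $a<b$ with conditional mean $\bar Q$. Suppose that $\bar Q\pm\varepsilon\tau\in\mathcal Q$ and $a\le\bar Q\pm\varepsilon(1+\tau)\le b$.*

*(a) Inequality (5) holds for every $n$, every estimator and every $\kappa<2\varepsilon\tau$.*

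*(b) For every $\bar P$-integrable vector function $\mathbf H(\mathbf O)$ of finite dimension, there are $P_+,P_-\in\mathcal P(\delta,\varepsilon)$ with*
$$P_\pm\mathbf H=\bar P\mathbf H,\qquad\rho(P_\pm)=\rho(\bar P),\qquad\psi(P_\pm)=\psi(\bar P)\pm2\rho(\bar P)\varepsilon\tau.$$

*All the laws needed have the covariate distribution of $\bar P$, outcomes in $\{a,b\}$, and log odds within $\delta$ of $f$.*

*Proof.* Write $\bar g=1/(1+e^f)$, $\bar\psi=\psi(\bar P)$ and $\bar\rho=\rho(\bar P)$. Fix $\sigma\in\{-1,1\}$.

For $s=\pm1$, let $K_s(x)$ be the conditional law of $(R,RY)$ with log odds $f(x)+\delta s$ and outcome mean $\bar Q(x)+\sigma\varepsilon(s+\tau)$. Let $g_s(x)$ be its response probability. Every measurable sign function $S(x)$ defines a law $P_S\in\mathcal P(\delta,\varepsilon)$ with conditional laws $K_{S(x)}(x)$.

Define probabilities
$$\pi_s=\bar g\,\frac{1-s\tau}2+(1-\bar g)\frac{1+s\tau}2,\qquad s=\pm1.$$
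Since $e^{\delta s}=(1+s\tau)/(1-s\tau)$, we have $\pi_sg_s=\bar g(1-s\tau)/2$. It follows that
$$\sum_s\pi_sg_s=\bar g,\qquad\sum_s\pi_sg_s(s+\tau)=0,\qquad\sum_s\pi_s(s+\tau)=2\tau(1-\bar g). \tag{11}$$
The outcome takes two values, so the first two identities show that $\sum_s\pi_sK_s$ is the conditional law under $\bar P$.

(a) Partition the covariate space into $m$ cells of probability $1/m$. Draw independent uniform variables $V_1,\dots,V_m$. For $x$ in cell $i$, put $S(x)=1$ if $V_i\le\pi_1(x)$, and $S(x)=-1$ otherwise.

Given covariates in distinct cells, the signs at the sample points are independent with probabilities $\pi_s$. The average of $P_S^n$ is therefore within $n^2/m$ of $\bar P^n$ in total variation.

Both $\psi(P_S)$ and $\rho(P_S)$ are sums of $m$ independent terms with ranges $O(1/m)$. By (11), as $m\to\infty$ they converge in probability to $\bar\psi+2\sigma\bar\rho\varepsilon\tau$ and $\bar\rho$. Taking $\sigma=1$ and letting $m\to\infty$ gives
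$$\sup_SP_S\{\psi(P_S)-\hat\psi_n>\kappa\rho(P_S)\}\ge\bar P(\hat\psi_n\le\bar\psi+c) \tag{12}$$
whenever $0\le c<(2\varepsilon\tau-\kappa)\bar\rho$. Taking $\sigma=-1$ gives the mirror inequality. One of the events $\{\hat\psi_n\le\bar\psi\}$ and $\{\hat\psi_n\ge\bar\psi\}$ has $\bar P$-probability at least $1/2$, which proves (5).

(b) We use the following form of Lyapunov's convexity theorem [21]. For a nonatomic probability measure, an integrable finite-dimensional function $\mathbf G$ and a measurable $\pi\in[0,1]$, there is a set $A$ with $\int_A\mathbf G=\int\pi\mathbf G$.

Take $\pi=\pi_1$. Let $\mathbf G$ collect the differences between $s=1$ and $s=-1$ in the conditional means of $\mathbf H$, $R$ and $Y$. It is integrable because $\pi_s\ge(1-\tau)/2$. Put $S=1$ on $A$ and $S=-1$ elsewhere. By (11), $P_\sigma=P_S$ has the stated properties. $\square$

**Remark.** Consider an average treatment effect, with treatment $R$, no unmeasured confounding, and both outcome regressions within $\varepsilon$ of the linear model. Apply Theorem 1 to each arm. The two missingness probabilities sum to one, so the bias is at most $2\varepsilon\tau$.

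This value is again minimax. In the construction above, perturb the regression in the arm $R=0$ by $\sigma\varepsilon(s-\tau)$. The mixture is unchanged because $\sum_s\pi_s(1-g_s)(s-\tau)=0$, while the treatment effect moves by exactly $2\sigma\varepsilon\tau$.

### C Uniqueness

Let $\mathcal X\subset\mathbb R^d$ be nonempty, open and convex. Put $p=d+1$ and $\mathbf l(x)=(1,x^T)^T$.

*Regularity condition.* For each $(\alpha,\gamma)$, the functions $\mathbf h,\mathbf k:\mathcal X\to\mathbb R^p$ are three times continuously differentiable in $x$. The $p\times p$ matrices $[\mathbf h,D_x\mathbf h]$ and $[\mathbf k,D_x\mathbf k]$ are nonsingular on $\mathcal X$.

The condition holds for $\omega\mathbf l$ with any smooth positive $\omega$, since the determinant is then $\omega^p$.

Let $b_{\max}$ be the supremum of $|\mathrm{bias}(Q_\gamma,w_\alpha)|/\rho$ over finitely supported laws in $\mathcal P(\delta,\varepsilon)$ with covariates in $\mathcal X$, and over roots of the population version of (6).

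**Theorem 3 (Characterization).** *Assume the regularity condition and fix $\delta,\varepsilon>0$.*

*(a) If $\mathbf h=\omega\mathbf l$ with $\omega>0$, then*
$$b_{\max}\ge2\varepsilon\tau\sup_{\alpha,\gamma,y,z}\frac{\omega(z;\alpha,\gamma)}{\omega(y;\alpha,\gamma)}.$$

*(b) If $d\ge2$, then $b_{\max}\le2\varepsilon\tau$ if and only if $\mathbf h(x;\alpha,\gamma)=A(\alpha,\gamma)\mathbf l(x)$ for nonsingular matrices $A(\alpha,\gamma)$. In that case every root of (6) gives $\hat\psi_n^{\rm BR}$.*

*Proof.* Fix $(\alpha,\gamma)$ and distinct $y,z\in\mathcal X$. Put $H_z=[\mathbf h(z),D\mathbf h(z)]$, and let $u=u(z,y)$ consist of the last $d$ coordinates of $H_z^{-1}\mathbf h(y)$.

Choose affinely independent $v_1,\dots,v_p\in\mathbb R^d$. Each $x\in\mathbb R^d$ has a unique representation $x=\sum_ic_i(x)v_i$ with $\sum_ic_i(x)=0$. This defines a norm $\|x\|_v=\sum_i|c_i(x)|$. We first prove that
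$$b_{\max}\ge2\varepsilon\tau\,\frac{\|y-z\|_v}{\|u\|_v}, \tag{13}$$
where the right side is infinite if $u=0$. We use laws supported on $y$ and the points $x_i=z+\eta v_i$, with $\eta\downarrow0$. The roots and the ratio $\mathrm{bias}/\rho$ are unaffected by a common rescaling of $\mu$ and $\nu$, so we do not normalize them.

*The missingness mechanism.* Define $a_1,\dots,a_p$ by
$$\sum_ia_i\mathbf h(x_i)=\eta\,\mathbf h(y).$$
After multiplication by $\operatorname{diag}(1,\eta^{-1}I_d)H_z^{-1}$, this system converges to $\sum_ia_i=0$, $\sum_ia_iv_i=u$. It is therefore solvable for small $\eta$, and $a_i\to c_i(u)$.

Fix $\kappa>0$ and put
$$\nu_i=\frac{c_i(u)^+}{e^\delta-1}+\frac{c_i(u)^-}{1-e^{-\delta}}+\kappa.$$
Then $|\log\{1+c_i(u)/\nu_i\}|<\delta$ and $\sum_i\nu_i=\|u\|_v/(2\tau)+p\kappa$. Set
$$\nu\{x_i\}=\nu_i,\quad\mu\{x_i\}=\frac{\nu_i+a_i}{w_\alpha(x_i)},\quad\mu\{y\}=\eta^3,\quad\nu\{y\}=\eta+\eta^3w_\alpha(y).$$
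The signed measure $w_\alpha\mu-\nu$ has mass $a_i$ at $x_i$ and $-\eta$ at $y$. Hence the first equation in (6) holds.

At $x_i$, the function $f_0-\alpha^T\mathbf l$ equals $-\log(1+a_i/\nu_i)$, whose limit lies strictly between $-\delta$ and $\delta$. At $y$ it equals some $\Lambda=O(\log(1/\eta))$. Subtract the affine function $\Lambda(x-z)^T(y-z)/|y-z|^2$. This removes the value at $y$ and changes the others by $O(\eta\log(1/\eta))$. So the first condition in (2) holds for small $\eta$.

*The outcome.* Put $r(x_i)=\varepsilon\operatorname{sign}c_i(y-z)$ and $r(y)=0$. Take $Y=Q_0(\mathbf X)$, where
$$Q_0=Q_\gamma+e,\qquad e(x)=r(x)-\beta_0-\beta^T(x-z)/\eta.$$
The second condition in (2) holds for every $(\beta_0,\beta)$. We choose these coefficients to solve $\int e\,\mathbf k\,d\mu=\mathbf 0$, which is the second equation in (6).

Multiply this linear system by $\operatorname{diag}(1,\eta^{-1}I_d)[\mathbf k(z),D\mathbf k(z)]^{-1}$. The point $y$ contributes $O(\eta)$ to its coefficients. With $\mu_i=\lim\mu\{x_i\}>0$, it converges to the nonsingular system
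$$\sum_i\mu_i\{r(x_i)-\beta_0-\beta^Tv_i\}(1,v_i^T)^T=\mathbf 0.$$
A solution thus exists for small $\eta$. It converges, and $e(x_i)\to0$ for every $i$. In particular,
$$\beta^T(y-z)=\sum_ic_i(y-z)(\beta_0+\beta^Tv_i)\to\varepsilon\|y-z\|_v.$$
By (1),
$$\frac{\mathrm{bias}}{\rho}=\frac{\sum_ia_ie(x_i)-\eta e(y)}{\sum_i\nu_i+\nu\{y\}}\to\frac{\varepsilon\|y-z\|_v}{\|u\|_v/(2\tau)+p\kappa}.$$
Letting $\kappa\downarrow0$ proves (13).

*Part (a).* If $\mathbf h=\omega\mathbf l$, then $u=\{\omega(y)/\omega(z)\}(y-z)$. The claim follows from (13).

*Part (b).* Suppose that $b_{\max}\le2\varepsilon\tau$. By (13), $\|y-z\|_v\le\|u\|_v$ for every choice of the $v_i$. If $u$ and $y-z$ were linearly independent, we could choose $v_1=0$, $v_2=u$ and $v_3=(y-z)/2$, giving $4\le2$. Hence
$$u(z,y)=m(z,y)(y-z),\qquad|m(z,y)|\ge1.$$

Now take $y=z+tv$ with $v\ne0$. Let $b$ consist of the last $d$ coordinates of $H_z^{-1}D^2\mathbf h(z)[v,v]$. Taylor's theorem gives
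$$m(z,z+tv)\,v=v+tb/2+O(t^2).$$
So $m\to1$, and $m\ge1$ for small $|t|$. Letting $t\downarrow0$ shows that $b$ is a nonnegative multiple of $v$. Letting $t\uparrow0$ shows that it is a nonpositive multiple. Thus $b=0$.

By polarization, $\partial_i\partial_j\mathbf h=\phi_{ij}\mathbf h$ for continuously differentiable scalar functions $\phi_{ij}$. Choose $j'\ne j$, which is possible because $d\ge2$. Equality of mixed derivatives gives
$$\partial_{j'}(\phi_{ij}\mathbf h)=\partial_j(\phi_{ij'}\mathbf h).$$
The vectors $\mathbf h,\partial_1\mathbf h,\dots,\partial_d\mathbf h$ are linearly independent. Comparing coefficients of $\partial_{j'}\mathbf h$ gives $\phi_{ij}=0$. Therefore $\mathbf h=A\mathbf l$, and $A$ is nonsingular by regularity.

Conversely, if $\mathbf h=A\mathbf l$ with $A$ nonsingular, the first equations in (3) and (6) are equivalent. The estimator is then $\hat\psi_n^{\rm BR}$, and Theorem 1 applies. $\square$

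### D The data-adaptive estimator

Write $\|h\|_n^2=P_nh^2$ and $\|h\|_R^2=P_n(Rh^2)$. In this appendix, $C$ denotes constants depending only on $B$.

**Theorem 4 (Sharp oracle inequality).** *Under the assumptions of Section 4.2, with probability at least $1-\zeta$, inequality (8) holds for all $j$ and $\gamma$, and so does*
$$|\hat\psi_n^{\rm MM}-\psi_0|\le C\|Q_0-\gamma^T\mathbf q\|_n\|f_0-f_j\|_n+C(1+|\gamma|_1)r_n. \tag{14}$$

*Proof.* Put $m=\sqrt{1+M}$ and $\xi=Rw_0-(1-R)$. Given $\mathbf X$, the variable $\xi$ has mean zero and range at most $1+M$. Consider the following inequalities.

1. $|P_n\xi h|\le r_n\|h\|_n$ for each $h$ of the form $q_k$, $f_j-f_{j'}$ or $(f_j-f_{j'})^2$.
2. $|P_n\{R(1+\hat w_{jj'})(Y-Q_0)\}|\le r_n$ for all $j,j'$.
3. $|P_n(Rw_0)-\rho|\le r_n$ and $|P_n\{R(1+w_0)Q_0\}-\psi_0|\le r_n$.

Apply Hoeffding's inequality, conditionally on the covariates for item 1 and on the covariates and response indicators for item 2. Each inequality fails with probability at most $\zeta/\{2(K+J^2)\}$. There are at most $K+J(J-1)+J^2+2\le2(K+J^2)$ distinct nontrivial ones. We work on the event that all hold.

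*Existence and balance.* Fix a pair $(j,j')$. By convexity, $\Phi(u)\ge\Phi(f_0)+w_0(u-f_0)$. By item 1, criterion (7) is therefore at least a constant plus $(\lambda-r_n)|\theta|_1$, and so it has a minimizer.

Write $\hat u=\hat f+\hat\theta^T\mathbf q$, where $\hat f=(1-\hat t)f_j+\hat tf_{j'}$, and put $\hat w=W(\hat u)$. Optimality in $\theta$ and item 1 give
$$|P_n\{R(\hat w-w_0)q_k\}|\le\lambda+r_n\le Cr_n\qquad\text{for all }k. \tag{15}$$

*Error of the weights.* Let $f^*$ be either $f_j$ or $f_{j'}$. Put
$$\delta=\|f^*-f_0\|_\infty,\qquad\delta_n=\|f^*-f_0\|_n,\qquad\Delta=\hat f-f^*,\qquad v=\log\hat w-f_0.$$
The directional derivative of (7) from the minimizer towards $f^*$, with $\theta=\mathbf 0$, is nonnegative. Hence
$$P_n[\{R\hat w-(1-R)\}(\hat u-f^*)]\le-\lambda|\hat\theta|_1.$$
Since $\Delta$ is a multiple of $f_j-f_{j'}$, item 1 gives
$$P_n\{R(\hat w-w_0)(\hat u-f^*)\}\le r_n\|\Delta\|_n-mr_n|\hat\theta|_1. \tag{16}$$

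Item 1 and $|\Delta|\le2B$ also give
$$\|\Delta\|_n^2=P_n\{R(1+w_0)\Delta^2\}-P_n\xi\Delta^2\le m^2\|\Delta\|_R^2+2Br_n\|\Delta\|_n.$$
Thus $\|\Delta\|_n\le m\|\Delta\|_R+2Br_n$. Truncation is a contraction and $|\hat f|\le B$, so $|\hat f-\log\hat w|\le|\hat\theta|_1$. It follows that
$$\|\Delta\|_R\le|\hat\theta|_1+\|v\|_R+\delta_n.$$

Substitute these bounds in (16); the terms in $|\hat\theta|_1$ cancel. Moreover, $(\hat w-w_0)(\hat u-\log\hat w)\ge0$ because $|f_0|\le B$. With $D=P_n\{R(\hat w-w_0)v\}$, we obtain
$$D\le P_n\{R(\hat w-w_0)(f^*-f_0)\}+mr_n(\|v\|_R+\delta_n)+2Br_n^2. \tag{17}$$
Now $|v|/M\le|\hat w-w_0|\le M|v|$. Therefore $D\ge\|v\|_R^2/M$, while the first term on the right of (17) is at most $M\delta_n\|v\|_R$. Solving the quadratic inequality gives
$$\|v\|_R\le C(\delta_n+r_n),\qquad\|\hat w-w_0\|_R\le C(\delta_n+r_n). \tag{18}$$

Let $V=P_n(R|\hat w-w_0|)$. By (17), (18) and $\delta_n\le\delta$,
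$$D\le\delta V+Cr_n(\delta+r_n).$$
Apply Lemma 1 with $\delta+r_n$ in place of $\delta$, and use $\sinh x\ge x$. This gives
$$V\le\tanh\{(\delta+r_n)/2\}\,P_n\{R(\hat w+w_0)\}+Cr_n.$$
By item 3 and (15) for $q_1=1$, we have $P_n\{R(\hat w+w_0)\}\le2\rho+Cr_n$. Since $\tanh$ is bounded and Lipschitz,
$$V\le2\rho\tanh(\delta/2)+Cr_n. \tag{19}$$

*Error of the estimator.* Decompose
$$T_{jj'}-\psi_0=P_n\{R(1+\hat w)(Y-Q_0)\}+[P_n\{R(1+w_0)Q_0\}-\psi_0]+P_n\{R(\hat w-w_0)Q_0\}.$$
By items 2 and 3 and (15),
$$|T_{jj'}-\psi_0|\le|P_n\{R(\hat w-w_0)(Q_0-\gamma^T\mathbf q)\}|+C(1+|\gamma|_1)r_n.$$
Bound the first term by (19), or by Cauchy–Schwarz and (18), and use $|Q_0-\gamma^T\mathbf q|\le1+|\gamma|_1$. Since $f^*$ was either member of the pair, every entry in row $j$ and in column $j$ satisfies the bounds (8) and (14) for $f_j$. The proof is completed by noting that
$$\min_{j'}T_{jj'}\le\hat\psi_n^{\rm MM}\le\max_{j'}T_{j'j}.\qquad\square$$

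**Corollary 1 (Nonlinear working models).** *Consider laws with $Y\in[0,1]$ and $|f_0|\le B$. Let $\mathcal F$ be a class of functions bounded by $B$ that is totally bounded in supremum norm.*

*(a) Let $\mathcal Q$ be a totally bounded class of $[0,1]$-valued functions. There is an estimator, not depending on $(\delta,\varepsilon)$, whose error is at most $2\rho\varepsilon\tau+o_p(1)$ uniformly over these laws in $\mathcal P(\delta,\varepsilon)$.*

*(b) Let $\mathcal A$ be a totally bounded class of bounded functions. Replace the second condition in (2) by $\|\operatorname{logit}Q_0-a\|_\infty\le\varepsilon$ for some $a\in\mathcal A$. Then (a) holds with leading term (9).*

*(c) In (b), let $\delta,\varepsilon>0$. Suppose that $\mathcal A$ contains the constants in $[-\varepsilon,0]$, that some $f\in\mathcal F$ has $|f|\le B-\delta$, and that the covariate space carries a nonatomic law. Let $\hat\psi_n$ be consistent whenever both working models are correct. Then, for every $\kappa<\tau\tanh(\varepsilon/2)$, the supremum of $P\{|\hat\psi_n-\psi(P)|>\kappa\rho(P)\}$ over the laws in (b) tends to one.*

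*Proof.* (a) Use finite $\eta_n$-nets of $\mathcal F$ and $\mathcal Q$ as libraries, adding the constant function to the second. We may assume $\varepsilon\le1$. Taking $\gamma$ to be a coordinate vector in (8) bounds the error by $2\rho\varepsilon\tau+C(\eta_n+r_n)$. Let $\eta_n$ and $\zeta$ tend to zero slowly enough that $r_n\to0$.

(b) Apply (a) to the class of midpoints
$$Q_{a,t}=\tfrac12\{\operatorname{expit}(a-t)+\operatorname{expit}(a+t)\},\qquad a\in\mathcal A,\ t\ge0.$$
This class is totally bounded, because $Q_{a,t}$ is Lipschitz in $(a,t)$ and tends uniformly to $1/2$ as $t\to\infty$. If $|\operatorname{logit}Q_0-a|\le\varepsilon$, then
$$|Q_0-Q_{a,\varepsilon}|\le\frac{\sinh\varepsilon}{2(\cosh a+\cosh\varepsilon)}\le\tfrac12\tanh(\varepsilon/2).$$

(c) Put $\varepsilon'=\tfrac12\tanh(\varepsilon/2)$. Use the construction in Theorem 2 with a binary outcome, radius $\varepsilon'$, $\sigma=1$ and $\bar Q=1/2-\varepsilon'\tau$. Both working models are correct at $\bar P$, since $\operatorname{logit}\bar Q\in[-\varepsilon,0]$. Under $P_S$, the outcome regression is $1/2+\varepsilon'S=\operatorname{expit}(\varepsilon S)$, so $P_S$ is among the laws in (b). For small $c>0$, consistency at $\bar P$ makes the right side of (12) tend to one. $\square$
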